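# Inhomogeneous and Anisotropic Conditional Density Estimation without Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation of a conditional density on the unit cube is studied in $\mathbb L_q$-loss, $1\le q<\infty$, over anisotropic Nikolskii balls with arbitrary smoothness and integrability indices at least 1. These balls may contain unbounded functions. The design density is unknown and only bounded from above and below. The observations are geometrically β-mixing and satisfy a variance inequality. We find the minimax exponent for all these parameters, and a necessary and sufficient condition for uniform consistency. New regimes appear: a conditional density may be estimated polynomially faster than a joint density of the same smoothness, and the transition density of a stationary Markov chain faster than a conditional density. In these regimes, outside one boundary case, we obtain the exact order of the risk and reach it adaptively, without logarithmic factor.

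## 1. Introduction

This paper deals with the optimal rate for estimating the density $s(x,\cdot)$ of a response $Y$ given a covariate $X=x$. For smooth functions, that rate is the one for the joint density of $(X,Y)$, as shown by Efromovich [Efr07] and Brunel, Comte and Lacour [BCL07] for independent data, and by Lacour [Lac07] for Markov chains. Akakpo and Lacour [AL11] allow the smoothness $\boldsymbol\sigma$ to depend on the direction and to be measured in an $\mathbb L_p$-norm with $p<2$. From independent or suitably mixing data, they reach the squared $\mathbb L_2$-rate $n^{-2H/(2H+d)}$, where $H$ is the harmonic mean of $\boldsymbol\sigma$ and $d$ the total dimension. Their conditions imply $H/d>1/p$, so that $s$ is bounded and continuous. For a given smoothness, this fails as soon as there are enough covariates.

Later work has mostly turned to other losses. Sart [Sar14, Sar17] considers Hellinger losses, Bertin, Lacour and Rivoirard [BLR16] the pointwise risk, Li, Neykov and Balakrishnan [LNB22] total variation, and Bilodeau, Foster and Roy [BFR23] the Kullback–Leibler risk. More is known about $\mathbb L_q$-losses when there is no covariate. Goldenshluger and Lepski [GL14] find the exponents over anisotropic classes of bounded densities. Unbounded densities are studied by Birgé [Bir14], by Lepski and Willer [LW17], and by Sart [Sar21], who obtains univariate minimax rates. To our knowledge, the rates for unbounded conditional or transition densities were not known.

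We show that they differ from those for a joint density. The identity $\int s(x,y)\,dy=1$ holds for every $x$, and so forbids peaks that are both high and wide in the $y$-direction. For a stationary Markov chain with invariant density bounded from above and below, a similar constraint holds in the $x$-direction. The rate then depends on how the smoothness is shared between covariate and response. For instance, take a real response, $d_1\ge3$ covariates, and smoothness 2 in $\mathbb L_1$. A joint density cannot be estimated consistently in $\mathbb L_2$, uniformly over this class. A conditional density can, and its minimax squared risk has order $n^{-1/d_1}$.

Our procedure uses several classical ideas. Letting the resolution depend on the size of the error goes back to Kerkyacharian, Lepski and Picard [KLP01]. We use medians over blocks [NY83], and combine resolutions in the spirit of Lepski's method [Lep90]. The final selection is related to those of [DL01, Gol09], but its remainder term does not depend on the candidates, which matters for unbounded functions. The integrability gained from a bounded marginal is an analogue of the parabolic Sobolev embedding [DiB93, Chapter I].

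Section 2 sets the framework and defines the estimator. Minimax and adaptivity results are stated in Section 3, and Markov chains are treated in Section 4. Section 5 gives examples and describes the limits of the results. Section 6 contains the proofs.

## 2. Framework and estimation procedure

### 2.1. Framework and notation

We observe $Z_1,\dots,Z_n$ from a strictly stationary process $Z_i=(X_i,Y_i)\in[0,1]^{d_1}\times[0,1]^{d_2}$. Here $d_1\ge0$, $d_2\ge1$ and $d=d_1+d_2$. The density of $Z_i$ is $f(x)s(x,y)$, where $f$ is the density of $X_i$. The case $d_1=0$ is that of a joint density. We write $|A|$ for Lebesgue measure and $\|\cdot\|_q$ for the Lebesgue norms. Fix $\vartheta\ge5$.

**Assumption (B).** $1/\vartheta\le f\le\vartheta$.

**Assumption (D).** The β-mixing coefficients satisfy $\beta_j\le\vartheta e^{-j/\vartheta}$ for all $j\ge1$. Moreover, for all $m\ge1$ and all square integrable $g$,
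$$\operatorname{Var}\Big(\sum_{i=1}^m g(Z_i)\Big)\le\vartheta m\,\mathbb E g^2(Z_1).$$

Assumption (D) holds for independent data and, for a suitable $\vartheta$, under the assumptions $(D\beta\rho)$ or $(D\beta2\text{-}\rho)$ of [AL11]. No smoothness is required of $f$.

Let $\boldsymbol\sigma\in(0,\infty)^d$, $\boldsymbol p\in[1,\infty]^d$ and $R\ge2$. The Nikolskii ball $\mathcal N(\boldsymbol\sigma,\boldsymbol p,R)$ consists of the functions such that
$$\|s\|_{p_l}\le R,\qquad \|\Delta_{t,l}^{\lfloor\sigma_l\rfloor+1}s\|_{p_l}\le Rt^{\sigma_l}\qquad(t>0,\ 1\le l\le d).$$
Here $\Delta^m_{t,l}$ is the $m$-th difference with step $t$ in direction $l$, and its norm is taken over the part of the cube where it is defined. For $I\subset\{1,\dots,d\}$, set
$$\Gamma_I=\sum_{l\in I}\frac1{\sigma_l},\qquad \Omega_I=\sum_{l\in I}\frac1{\sigma_lp_l}.$$
The subscripts $x$ and $y$ stand for the coordinates of $X$ and $Y$, and no subscript stands for all coordinates. Thus $\Gamma=d/H$. Last, let
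$$\bar p=\max_l p_l,\qquad L=\lceil\log_2n\rceil,\qquad \eta=L^9/n.$$
The loss index $q\in[1,\infty)$ is fixed. All statements are for $n$ large enough, depending only on the fixed parameters.

### 2.2. Contrast and estimator on one model

For $j\in\mathbb N^d$, the grid $j$ is the regular partition into cells $K=K_1\times K_2$ with sides $2^{-j_l}$ and volume $\delta_j$. Let $E_j$ be the operator of averaging over its cells. Given $k\ge1$, let $\Pi_j$ be the orthogonal projection onto the functions that are polynomial, with coordinate degree at most $k$, on each cell.

For $k\le L$, take in the first half of the sample $2k-1$ blocks of $m=\lfloor n/(8k)\rfloor$ consecutive observations, separated by gaps of length $m$. On each block, we use the least-squares contrast of [BCL07],
$$\frac1m\sum_i\Big[\int t^2(X_i,y)\,dy-2t(Z_i)\Big].$$
Let $(\Phi_a)$ be the orthonormal tensor Legendre basis on $K$. The coefficients $\alpha$ of a minimizer solve $G\alpha=\Upsilon$, where
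$$G_{ab}=\frac1m\sum_i\int(\Phi_a\Phi_b)(X_i,y)\,dy,\qquad \Upsilon_a=\frac1m\sum_i\Phi_a(Z_i).$$
We set $\alpha=0$ instead if the smallest eigenvalue of $G$ is below $1/k$. The estimator $\hat s_{j,k}$ is obtained by taking the median of each coefficient over the blocks.

### 2.3. Risk on one model

**Proposition 2.1.** *Assume (B) and (D), and fix $k\ge2\vartheta$. There are positive constants $c_1\le1/2$, $c$ and $C$, depending only on $k,d,\vartheta$, with the following property. If $h>0$ and $E_j|s-\Pi_js|\le c_1h$ on a cell $K$ of the grid $j$, then*
$$\mathbb P\Big(\sup_K|\hat s_{j,k}-\Pi_js|>\frac h2\Big)\le C\Big(\frac{\bar s_K}{n\delta_jh^2}\Big)^k+Ce^{-cn},$$
*where $\bar s_K$ is the mean of $s$ on $K$.*

The best grid thus depends on the accuracy $h$ that is sought. We shall use one grid for each dyadic value of $h$.

### 2.4. Selected estimator

**Candidates.** Let $\mathcal V$ be the family of the $\hat s_{j,k}$ with $k\le L$ and $\delta_j\ge\eta$, each replaced by 0 if its supremum norm exceeds $L$. A candidate is specified by

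- integers $1\le k\le L$ and $-L^2\le i_0<i_1\le L^2$;
- a starting function $v\in\mathcal V\cup\{0\}$;
- grids $j_l(i)=\max(0,\lfloor a_l+b_li\rfloor)$, with $a_l,b_l\in L^{-2}\mathbb Z\cap[-L^2,L^2]$.

Set $t_{i_1}=v$. For $i=i_1-1,\dots,i_0$, let $t_i(z)$ be the point of
$$[\,t_{i+1}(z)-3\cdot2^i,\ t_{i+1}(z)+3\cdot2^i\,]$$
closest to $\hat s_{j(i),k}(z)$. The candidate is $t(x,y)=(t_{i_0}(x,y)-a(x))_+$, where $a(x)\ge0$ is the smallest number such that $\int t(x,y)\,dy\le1$.

The resulting family $\mathcal T$ has at most $L^{C(d)}$ members, all with values in $[0,2^{L^2+2}]$.

**Pilot.** Let $P_n$ be the empirical measure of the last $\lfloor n/4\rfloor$ observations, and set
$$S_t(\varphi)=P_n\Big[(x,y)\mapsto\varphi(x,y)-\int(\varphi t)(x,y')\,dy'\Big].$$
For $v\in\mathcal V$ built on the grid $j$, let
$$\operatorname{crit}_0(v)=\sqrt{\frac\eta{\delta_j}}+\max_{v',K}\left(\frac{|S_v(\mathbb 1_K\operatorname{sign}(v-v'))|}{|K|}-\sqrt{\frac\eta{|K|}}\right)_+ .$$
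The maximum is over $v'\in\mathcal V$ and the cells $K$ of the grids of $v$ and $v'$. The pilot $\hat v$ minimizes $\operatorname{crit}_0$.

**Selection.** For $t,t'\in\mathcal T$, let $\mathcal A(t,t')$ consist of those of the disjoint sets
$$\{2^i<t-t'\le2^{i+1}\},\qquad\{2^i<t'-t\le2^{i+1}\},\qquad -L\le i\le L^2+1,$$
that have positive measure. Define $N(A)=\sqrt{\eta P_n(A)}+\eta$ and
$$w_t(A)=\big(|S_t(\mathbb 1_A)|-N(A)\big)_++\min\Big\{\int_A|t-\hat v|,\ N(A)\Big\}.$$
Our estimator $\tilde s$ minimizes over $\mathcal T$ the criterion
$$\operatorname{crit}(t)=\max_{t'\in\mathcal T}\sum_{A\in\mathcal A(t,t')}|A|^{1-q}w_t(A)^q.$$
It depends only on the data and on $q$.

## 3. Main results

### 3.1. Minimax rates

Let
$$\mathcal R_n=\inf_{\hat s}\sup\mathbb E\|\hat s-s\|_q^q,$$
where the supremum is over the processes satisfying (B) and (D) with $s\in\mathcal N(\boldsymbol\sigma,\boldsymbol p,R)$. The rate is governed by the index
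$$u=\min\Big\{\frac1{\bar p},\ \frac{\Omega-1}\Gamma,\ \frac{\Omega_y}{1+\Gamma_y}\Big\}.\tag{3.1}$$
The first two terms come from the definition of the ball and from the Sobolev embedding. The third is specific to conditional densities: when $d_1=0$, it exceeds the second. Since $\Omega\le\Gamma$, we have $u<1$. Set
$$\Lambda=\begin{cases}\Omega-(\Gamma+1)u&\text{if }u\ge0,\\ \Omega-(\Gamma+2)u&\text{if }u<0,\end{cases}$$
$$e_1=\frac q{\Gamma+2},\qquad e_2=\frac{1-qu}\Lambda,\qquad e=\min(e_1,e_2).$$
If $u\ge0$, then $\Lambda\ge1-u$, with equality only when $u=(\Omega-1)/\Gamma$. If $u<0$, then $u=(\Omega-1)/\Gamma$ and $\Lambda=1-2u$.

In the statements about $\mathcal N(\boldsymbol\sigma,\boldsymbol p,R)$, the constants may depend on $d,\boldsymbol\sigma,\boldsymbol p,q,R,\vartheta$.

**Theorem 3.1.** *Let $\boldsymbol\sigma\in(0,\infty)^d$, $\boldsymbol p\in[1,\infty]^d$, $q\in[1,\infty)$ and $R\ge2$.*

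1. *We have $\mathcal R_n\ge cn^{-e}$, even for independent data with a known uniform design. In particular, $\mathcal R_n$ does not tend to 0 if $qu\ge1$.*
2. *If $qu<1$, then $\mathcal R_n=n^{-e+o(1)}$.*
3. *Let $qu<1$. If $e_1<e_2$, or if $u>0$ and $e_2<e_1$, then $\mathcal R_n\le Cn^{-e}$. If $u>0$ and $e_1=e_2$, then $\mathcal R_n\le Cn^{-e}\log n$.*

When all the $p_l$ equal a finite $p$ and the third term in (3.1) is the smallest, the new exponent is
$$e_2=\frac{p-(q-p)\Gamma_y}{\Gamma_x}.$$
Its sign does not depend on the number of covariates or on the smoothness in those directions.

### 3.2. Oracle inequality and adaptivity

The next result involves no smoothness.

**Theorem 3.2.** *Assume (B) and (D). Suppose that, for some $\pi>q$, we have $\int_As\le C_0|A|^{1-1/\pi}$ for all measurable $A$. Then*
$$\mathbb E\|\tilde s-s\|_q^q\le C\Big\{\min_{t\in\mathcal T}\mathbb E\|t-s\|_q^q+L^{q+2}\big(\eta^{q/2}+\eta^{(\pi-q)/(\pi-1)}\big)\Big\},$$
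*where $C$ depends only on $d,q,\pi,C_0,\vartheta$.*

**Theorem 3.3.** *Let the parameters be as in Theorem 3.1, with $qu<1$. Uniformly over the processes defining $\mathcal R_n$,*
$$\mathbb E\|\tilde s-s\|_q^q\le n^{-e+o(1)}.$$
*The bound improves to $Cn^{-e}$ if $e_1<e_2$, and also if $e_2<e_1$ and $0<u<(\Omega-1)/\Gamma$.*

If the third term in (3.1) is strictly the smallest, then $0<u<(\Omega-1)/\Gamma$. In that case $\tilde s$ is minimax up to a constant whenever $qu<1$ and $e_1\ne e_2$.

## 4. Markov chains

Let now $d_1=d_2$, let $(X_i)$ be a stationary Markov chain, and let $Y_i=X_{i+1}$. Then $s$ is the transition density. Invariance of $f$ and (B) give
$$\int s(x,y)\,dx\le\vartheta\int f(x)s(x,y)\,dx=\vartheta f(y)\le\vartheta^2.\tag{4.1}$$

**Theorem 4.1.** *Restrict the supremum defining $\mathcal R_n$ to such chains, still under (B) and (D). Then the bounds of Theorems 3.1 and 3.3 hold, for the same estimator $\tilde s$, with*
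$$u=\min\Big\{\frac1{\bar p},\ \frac{\Omega-1}\Gamma,\ \frac{\Omega_y}{1+\Gamma_y},\ \frac{\Omega_x}{1+\Gamma_x}\Big\}.$$
*The lower bound is now obtained with chains having a uniform invariant law and $s\ge1/2$.*

The gain is due to (4.1), not to dependence as such. The same proof gives these rates for independent pairs in which $Y_i$ has a density bounded by $\vartheta$.

## 5. Examples and remarks

Take $d=2$, $\boldsymbol p=(1,1)$ and $q=2$. The table gives the exact order of the minimax squared risk. "None" means that no uniformly consistent estimator exists.

| $(\sigma_x,\sigma_y)$ | Joint density | Conditional density | Transition density |
|---|---|---|---|
| $(2/3,\,4)$ | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $(4,\,2/3)$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/2}$ |
| $(1/2,\,2)$ | none | $n^{-1/4}$ | $n^{-1/4}$ |
| $(2,\,1/2)$ | none | none | $n^{-1/4}$ |

The first two rows have the same harmonic mean, and so do the last two.

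In the example of the introduction, $\Gamma=\Omega=(d_1+1)/2$. For a joint density, $u=1-1/\Gamma\ge1/2$. For a conditional density, $u=1/3$ and $e=e_2=1/d_1<e_1$.

For $q=2$, a common $p\ge1$ and $H/d>1/p$, we have $e_1<e_2$ and recover the rate of [AL11]. For $q=1$, we always have $e_1<e_2$, so the new regimes are not visible in total variation.

Our results do not contain those of [AL11], which also cover $p<1$, radii varying with $n$ and other dependence assumptions, with a linear-time algorithm. We leave open the exact order of $\mathcal R_n$ when $e_1=e_2$, and when $u\le0$ and $e_2<e_1$. When $u=(\Omega-1)/\Gamma>0$ and $0<e_2<e_1$, we find the exact order, but our adaptive bound loses a power of $\log n$.

## 6. Proofs

### 6.1. Notation and preliminary lemmas

We treat both models together. Let $\mathcal I=\{y\}$ in the setting of Section 3, and $\mathcal I=\{x,y\}$ in that of Section 4. For $I\in\mathcal I$, the integral of $s$ over the coordinates in $I$ is at most $\vartheta^2$. Hence
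$$E_js\le\vartheta^2\prod_{l\in I}2^{j_l}.\tag{6.1}$$
The constants $c,C$ may change between occurrences. They depend only on the fixed parameters, and on $k,\pi,\varepsilon$ once these are chosen.

For a given degree $k$, the $\Pi_j$ are tensor products of projections onto nested spaces, so they commute. The bounds on Legendre polynomials give
$$|\Pi_jg|\le(k+1)^{2d}E_j|g|.\tag{6.2}$$

Let $s\in\mathcal N(\boldsymbol\sigma,\boldsymbol p,R)$ and $k\ge\max_l\sigma_l$. Whitney's inequality with the averaged modulus [DeL93, Chapter 6] states that, on an interval $J$ and for $1\le p<\infty$,
$$\inf_{\deg P<m}\|g-P\|_{\mathbb L_p(J)}^p\le\frac C{|J|}\int_0^{|J|/m}\|\Delta_t^mg\|^p_{p}\,dt,$$
the differences being taken within $J$. The analogous bound with suprema holds for $p=\infty$. Apply this along the lines in direction $l$. It shows that projecting $s$ in that direction alone makes an $\mathbb L_{p_l}$-error at most $C2^{-j_l\sigma_l}$. The directional projections are bounded on every $\mathbb L_p$, so telescoping gives
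$$s-\Pi_js=\sum_{l=1}^dg_l,\qquad\|g_l\|_{p_l}\le C2^{-j_l\sigma_l}.\tag{6.3}$$
If $j'\ge j$ coordinatewise, apply $\Pi_{j'}$ to (6.3). By (6.2) and Hölder's inequality,
$$\|\Pi_{j'}s-\Pi_js\|_\infty\le C\sum_l2^{-j_l\sigma_l}\delta_{j'}^{-1/p_l}.\tag{6.4}$$

**Lemma 6.1.** *Let $s\in\mathcal N(\boldsymbol\sigma,\boldsymbol p,R)$ be a conditional density satisfying (6.1).*

*(a) If $1<\pi<\infty$ and $\pi u\le1$, then for all $h>0$, all sets $A$ and all grids $j$,*
$$|\{s>h\}|\le Ch^{-\pi},\qquad\int_As\le C|A|^{1-1/\pi},\qquad|\{E_js>h\}|\le Ch^{-\pi}.$$

*(b) If $u<0$, then $\|s\|_\infty\le C$. Moreover, for each $h\in(0,1]$ there is a grid, not depending on $s$, with $\delta_j\asymp h^{-1/u}$ and $\|s-\Pi_js\|_\infty\le Ch$.*

*Proof.* (a) The second bound follows from the first by integration. The third follows from the second with $A=\{E_js>h\}$, since $h|A|\le\int_As$.

If $\pi\le\bar p$, the first bound is Markov's inequality. Otherwise, it suffices to consider $h=2^i$ with $i\ge0$. Take
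$$j_l(i)=\lfloor i(\pi/p_l-1)/\sigma_l\rfloor.$$
Then $\|g_l\|_{p_l}\le Ch^{1-\pi/p_l}$ in (6.3), so $|\{|s-\Pi_{j(i)}s|>h\}|\le Ch^{-\pi}$. It remains to show that $\|\Pi_{j(i)}s\|_\infty\le Ch$. Since $u\le1/\pi<1/\bar p$, one of two cases occurs.

- For some $I\in\mathcal I$, $\pi\Omega_I\le1+\Gamma_I$. Then (6.1) and (6.2) give $|\Pi_{j(i)}s|\le Ch^{\pi\Omega_I-\Gamma_I}\le Ch$.
- We have $\pi(\Omega-1)\le\Gamma$. Then $\delta_{j(i+1)}\ge ch^{\Gamma-\pi\Omega}\ge ch^{-\pi}$, and (6.4) gives $\|\Pi_{j(i+1)}s-\Pi_{j(i)}s\|_\infty\le C2^i$. Sum these increments, starting from $|\Pi_0s|\le C$.

(b) For $h=2^{-i}$, take $j_l(i)=\lfloor i(1-1/(up_l))/\sigma_l\rfloor$. Then $\delta_{j(i)}\asymp h^{\Gamma-\Omega/u}=h^{-1/u}$, and (6.4) bounds the $i$-th increment by $C2^{-i}$. Since $\Pi_{j(i)}s\to s$ in $\mathbb L_1$, summing the increments proves both claims. □

**Lemma 6.2.** *Assume (D). Consider at most $n^2$ bounded functions $g$, which may depend on the first half of the sample. Let $P$ be the law of $Z_1$. With probability at least $1-Ce^{-cL^3}$, all of them satisfy*
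$$|P_ng-Pg|\le C\Big(\sqrt{L^6Pg^2/n}+\|g\|_\infty L^6/n\Big).$$

*Proof.* The joint law of the first half and the last quarter is within $Ce^{-cn}$ of the product law in total variation. We may therefore treat the functions as fixed. Split the last quarter into residue classes modulo $L^3$. Each class has at least $cn/L^3$ members, and its law is within $n\beta_{L^3}$ of that of an independent sample. Apply Bernstein's inequality to each class with failure probability $2e^{-L^3}$, take a union bound, and average over the classes. □

### 6.2. Proof of Proposition 2.1

Write $\delta=\delta_j$ and $\bar s=\bar s_K$. Let $\alpha^*$ be the coefficients of $\Pi_js$ on $K$. We have
$$|\Phi_a|\le C\delta^{-1/2},\qquad|\alpha^*_a|\le C\bar s\sqrt\delta,\qquad\bar s\,|K_2|\le1.\tag{6.5}$$
Choose $c_2$ so that coefficient errors at most $c_2h\sqrt\delta$ imply a uniform error at most $h/2$. Call a block bad if $\max_a|\alpha_a-\alpha_a^*|>c_2h\sqrt\delta$. We claim that
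$$\mathbb P(\text{a given block is bad})\le\frac{C\bar s}{n\delta h^2}.\tag{6.6}$$

The $a$-th coordinate of $\Upsilon-G\alpha^*$ is the block average of
$$g_a(x,y)=\Phi_a(x,y)-\int(\Phi_a\,\Pi_js)(x,y')\,dy'.$$
By (B) and (6.5),
$$|Pg_a|=\Big|\int\Phi_a(s-\Pi_js)f\Big|\le Cc_1h\sqrt\delta,\qquad Pg_a^2\le C\bar s+C\bar s^2|K_2|\le C\bar s.$$
When the eigenvalues of $G$ are at least $1/k$, we have $|\alpha-\alpha^*|\le k|\Upsilon-G\alpha^*|$ in Euclidean norm. For $c_1$ small, (D) and Chebyshev's inequality give the bound (6.6) for this case.

Otherwise $\alpha=0$, and by (6.5) the block can be bad only if $\bar s\ge ch$. The eigenvalues of $\mathbb EG$ are at least $1/\vartheta\ge2/k$, and the entries of $G$ have variance at most $C/(n|K_1|)$. When $\bar s\ge ch$, this second case therefore has probability at most
$$\frac C{n|K_1|}=\frac{C|K_2|}{n\delta}\le\frac C{n\delta\bar s}\le\frac{C\bar s}{n\delta h^2}.$$
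This proves (6.6).

The medians can fail only if at least $k$ blocks are bad. The joint law of the blocks is within $2k\beta_m\le Ce^{-cn}$ of the product law, and the proposition follows. □

### 6.3. Proof of the upper bounds in Theorems 3.1 and 4.1

Assume $qu<1$. We exhibit a candidate, chosen according to the class, that has the required risk.

**Step 1: a deterministic bound.** For a candidate $t$ with starting function $v$, let $B_i=\{|\hat s_{j(i),k}-s|>2^i\}$. Then
$$\|t-s\|_q^q\le C\Big(2^{i_0q}+\sum_{i_0\le i<i_1}2^{iq}|B_i|+\int|s-v|^q\,\mathbb 1_{|s-v|>2^{i_1}}\Big).\tag{6.7}$$

To see this, note that $|t_{i_0}-t_i|\le3\cdot2^i$ for every $i$. Where $|s-v|>2^{i_1}$, this gives $|t_{i_0}-s|\le4|s-v|$.

Consider any other point $z$. If $|t_{i+1}-s|\le2^{i+1}$ at $z$ and $z\notin B_i$, no clipping occurs at level $i$, and $|t_i-s|\le2^i$. Thus $|t_{i_0}-s|\le2^{i_0}$ if $z$ lies in no $B_i$. If $i$ is the largest index with $z\in B_i$, then $|t_{i_0}-s|\le4\cdot2^{i+1}$. This proves (6.7) for $t_{i_0}$.

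Finally, $t(x,\cdot)$ is a nearest point to $t_{i_0}(x,\cdot)$, in $\mathbb L_q$, among the functions $g\ge0$ with $\int g\le1$. This is clear if $a(x)=0$. Otherwise $\int t(x,y)\,dy=1$, and it follows by integrating the convexity inequality
$$|g-t_{i_0}|^q\ge|t-t_{i_0}|^q-qa(x)^{q-1}(g-t).$$
Hence $\|t-s\|_q\le2\|t_{i_0}-s\|_q$, which gives (6.7).

**Step 2: one level.** Take $\pi=1/u$ if $u>0$, and a large finite $\pi$ otherwise. Fix an integer $k>\max(\pi,2\vartheta,\sigma_1,\dots,\sigma_d)$. Set
$$h_0=n^{-1/(\Gamma+2)},\qquad\mu(h)=(nh^{\Gamma+2})^{-\pi/(1+\pi\Omega)}.$$
Step 3 will provide $h_1>h_0$, with $|\log h_1|\le CL$, such that
$$h\,\mu(h)^{1/p_l}\le C\qquad(h_0/2\le h\le h_1,\ 1\le l\le d).\tag{6.8}$$
Take $i_0=\lfloor\log_2h_0\rfloor$ and $i_1=\lceil\log_2h_1\rceil$.

For $h=2^i$, the logarithm of $h\mu(h)^{1/p_l}$ is affine in $i$, with bounded slope and intercept $O(L)$. Rounding both to $L^{-2}\mathbb Z$ changes it by a bounded amount. So, for any fixed $c_0>0$ and $n$ large, (6.8) shows that some admissible sequence of grids satisfies
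$$c\,h\mu(h)^{1/p_l}\le2^{-j_l(i)\sigma_l}\le c_0\,h\mu(h)^{1/p_l}\qquad(i_0\le i<i_1).$$

For $j=j(i)$, (6.3) and Markov's inequality give
$$\big|\{|s-\Pi_js|+E_j|s-\Pi_js|>c_1h\}\big|\le C\mu(h).$$
Here $c_0$ is chosen small enough that the directions with $p_l=\infty$ contribute nothing. Outside this set, Proposition 2.1 applies. Put $Q=n\delta_jh^2$, so that
$$Q\asymp nh^{\Gamma+2}\mu(h)^\Omega=\mu(h)^{-1/\pi}.$$
Since $k>\pi$, Lemma 6.1(a) yields
$$\int\min(1,E_js/Q)^k\le CQ^{-k}\int_0^Qr^{k-1-\pi}\,dr\le CQ^{-\pi}.$$
Therefore $\mathbb E|B_i|\le C\mu(2^i)+Ce^{-cn}$.

Up to a negligible term, the first two terms of (6.7) thus have expectation at most $C\sum_i2^{iq}\mu(2^i)$. This is a geometric sum whose ratio does not depend on $n$. Its first term has order $n^{-e_1}$, and its last has order $h_1^q\mu(h_1)$.

**Step 3: the top level.**

*Case $u\ge0$ and $\bar p<\infty$.* We have $\pi\ge\bar p$, $\pi>q$ and $\pi\Omega>\Gamma+1$. For $u>0$, the last inequality says that $\Lambda>0$. Take
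$$v=0,\qquad h_1=n^{1/(\pi\Omega-\Gamma-1)}.$$
Then $h\le\mu(h)^{-1/\pi}$ for $h\le h_1$, with equality at $h_1$, and (6.8) follows. By Lemma 6.1(a), both $h_1^q\mu(h_1)$ and the integral in (6.7) are at most
$$Ch_1^{q-\pi}=Cn^{-(\pi-q)/(\pi\Omega-\Gamma-1)}.$$
The exponent equals $e_2$ if $u>0$. If $u=0$, it tends to $1/\Omega=e_2$ as $\pi\to\infty$.

*Case $u=0$ and $\bar p=\infty$.* Take $v=0$ and $h_1=R$. Then (6.8) holds and the integral vanishes. Also $h_1^q\mu(h_1)\le Cn^{-\pi/(1+\pi\Omega)}$, and the exponent again tends to $e_2$.

*Case $u<0$.* Let $h_2=n^{-1/(2-1/u)}\ge h_0$, so that
$$n^{-1}h_2^{q-2}=h_2^{q-1/u}=n^{-e_2}.\tag{6.9}$$
Take $h_1=n^\varepsilon h_2$, with $\varepsilon>0$ so small that $h_1\to0$. Then (6.8) holds. Let $j^*$ be the grid of Lemma 6.1(b) for $h_2$. It satisfies $n\delta_{j^*}h_2^2\asymp1$, hence $\delta_{j^*}\ge\eta$. Let $v=v^*\in\mathcal V$ correspond to $(j^*,k)$. Proposition 2.1 and a union bound over the cells give
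$$\mathbb P(\|v^*-s\|_\infty>h_1)\le Cn^{1-2\varepsilon k}.\tag{6.10}$$
Since $|v^*-s|\le L+C$, the integral in (6.7) has negligible expectation for $k$ large.

If $\Omega>0$, then $(nh_2^{\Gamma+2})^{-1/\Omega}=h_2^{-1/u}$. For $\pi$ large, (6.9) therefore gives
$$h_1^q\mu(h_1)\le n^{q\varepsilon}h_2^q\mu(h_2)\le n^{-e_2+(q+1)\varepsilon}.$$
If $\Omega=0$, then $\mu(h_1)=n^{-\varepsilon\pi(\Gamma+2)}$, and the same final bound holds for $\pi$ large.

**Conclusion.** The last term of the geometric sum and the expected integral are $O(n^{-e_2})$ if $u>0$. If $u\le0$, they can be made $O(n^{-e_2+\varepsilon'})$ for any $\varepsilon'>0$. The sum has $O(L)$ terms, and it is of the order of its larger end term when the two end exponents differ. All the upper bounds follow. □

### 6.4. Proof of the lower bounds in Theorems 3.1 and 4.1

We show that $\mathcal R_n\ge ch^q\mu$ whenever $h>0$ and $0<\mu\le1$ satisfy
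$$h\mu^{1/p_l}\le1\ \ (1\le l\le d),\qquad h^\Gamma\mu^\Omega\le\mu,\qquad h^{1+\Gamma_I}\mu^{\Omega_I}\le1\ \ (I\in\mathcal I),\tag{6.11}$$
$$nh^\Gamma\mu^\Omega\min(h,h^2)\le1.\tag{6.12}$$
The choice $\mu=1$, $h=n^{-1/(\Gamma+2)}$ then gives $n^{-e_1}$. The choice $\mu=n^{-1/\Lambda}$, $h=\mu^{-u}$ is admissible by the definitions of $u$ and $\Lambda$, and gives $n^{-e_2}$.

**Choice of cells.** Take the grid such that
$$2^{-j_l}\le(h\mu^{1/p_l})^{1/\sigma_l}<2^{1-j_l}.$$
Its cells form an $N_x\times N_y$ array, and their volume is $\delta=1/(N_xN_y)\le\mu$. We select $M=\lfloor\mu/\delta\rfloor$ cells so that at most $\lceil M/N_x\rceil$ share a given $K_1$, and at most $\lceil M/N_y\rceil$ share a given $K_2$.

This is possible because one of $N_x,N_y$ divides the other. If $N_y$ divides $N_x$, give the number $a+bN_x$ to the cell $(a,(a+b)\bmod N_y)$, for $0\le a<N_x$ and $0\le b<N_y$. Then take the first $M$ cells. The other case is symmetric.

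**The hypotheses.** Fix smooth functions $\varphi\not\equiv0$ and $\chi$, compactly supported in $(0,1)^d$, such that $|\varphi|\le\chi\le1$ and $\varphi$ integrates to zero in each variable. Let $\varphi_K,\chi_K$ be their affine copies on $K$, with the same heights. For a small constant $\kappa>0$, put
$$F=2\kappa h\sum_K\chi_K,\qquad F_1(x)=\int F\,dy,\qquad F_2(y)=\int F\,dx,$$
where the sum is over the selected cells. Set $s_0=1+F-F_1$ for Theorem 3.1, and $s_0=1+F-F_1-F_2+\int F$ for Theorem 4.1. For $\tau\in\{-1,1\}^M$, let
$$s_\tau=s_0+\kappa h\sum_K\tau_K\varphi_K.$$

By the choice of cells and (6.11),
$$F_1\le2\kappa h(1/N_y+M\delta)\le2\kappa(h^{1+\Gamma_y}\mu^{\Omega_y}+h\mu)\le4\kappa.$$
Likewise $F_2\le4\kappa$ in the Markov case. For $\kappa\le1/16$, we get
$$s_\tau\ge\tfrac12+\kappa h\sum_K\chi_K,\qquad\int s_\tau\,dy=1.\tag{6.13}$$
In the Markov case, we also have $\int s_\tau\,dx=1$.

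Each of the two sums of bumps has $\mathbb L_{p_l}$-norm at most $C\kappa h\mu^{1/p_l}\le C\kappa$. Its difference of order $\lfloor\sigma_l\rfloor+1$ in direction $l$ has norm at most
$$C\kappa h\mu^{1/p_l}\min(1,2^{j_l}t)^{\lfloor\sigma_l\rfloor+1}\le C\kappa t^{\sigma_l}.$$
Integrating out variables does not increase these bounds. So $s_\tau\in\mathcal N(\boldsymbol\sigma,\boldsymbol p,R)$ for $\kappa$ small.

For Theorem 3.1, take independent data with $f=1$. For Theorem 4.1, take the chain with kernel $s_\tau$ and uniform initial law. This kernel is the average of the uniform kernel and a doubly stochastic kernel. The β-mixing and maximal correlation coefficients of $(Z_i)$ at lag $j$ are therefore at most $2^{1-j}$. Hence (B) and (D) hold for $\vartheta\ge5$.

**Testing.** Let $\tau,\tau'$ differ only at $K$. In both models, the Kullback–Leibler divergence between the laws of the sample is $n\int s_\tau\log(s_\tau/s_{\tau'})$. By (6.12) and (6.13), it is at most
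$$n\int\frac{(2\kappa h\varphi_K)^2}{1/2+\kappa h\chi_K}\le C\kappa\,n\delta\min(h,h^2)\le C\kappa.$$
For $\kappa$ small, the two laws are at total variation distance at most $1/2$. Also $\int_K|s_\tau-s_{\tau'}|^q\ge ch^q\delta$. For any estimator, the two expected losses on $K$ therefore sum to at least $ch^q\delta$. Summing over $K$ and averaging over $\tau$, as in Assouad's lemma, gives
$$\mathcal R_n\ge cMh^q\delta\ge ch^q\mu.\qquad\square$$

### 6.5. Proof of Theorem 3.2

For $t\in\mathcal T$ and a set $A$, let $D_t(A)=\int_A(s-t)f$. Since $t\ge0$ and $\int t\,dy\le1$, the function $g$ averaged in $S_t(\mathbb 1_A)$ satisfies
$$|g|\le1,\qquad Pg=D_t(A),\qquad Pg^2\le\int_A(s+t)f\le2P(A)+|D_t(A)|.$$
Apply Lemma 6.2 to these functions and to the indicators, for all $t,t'$ and $A\in\mathcal A(t,t')$. On the resulting event, $P(A)\le2P_n(A)+\eta$ and $P_n(A)\le2P(A)+\eta$. Since $L^6/n=o(\eta)$, we also get
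$$|S_t(\mathbb 1_A)-D_t(A)|\le\tfrac12|D_t(A)|+N(A).\tag{6.14}$$
We work on this event. Its complement contributes at most $C2^{qL^2}e^{-cL^3}$ to the risk, because $\pi>q$ implies $\|s\|_q\le C$.

**The criterion controls distances.** Let $A\in\mathcal A(t,t')$ and $W=w_t(A)+w_{t'}(A)$. By (6.14), $|D_t(A)|\le2w_t(A)+4N(A)$, and similarly for $t'$.

Suppose that $W\ge N(A)$. As $t-t'$ has constant sign on $A$,
$$\int_A|t-t'|\le\vartheta\,|D_t(A)-D_{t'}(A)|\le10\vartheta W.$$
If $W<N(A)$, the minima in $w_t(A)$ and $w_{t'}(A)$ equal their first arguments, so
$$\int_A|t-t'|\le\int_A|t-\hat v|+\int_A|t'-\hat v|\le W.$$

On $A$, the function $|t-t'|$ varies by at most a factor 2. Thus $\int_A|t-t'|^q\le C|A|^{1-q}W^q$ in both cases. Outside these sets, $|t-t'|\le1/n$ almost everywhere. Hence
$$\|t-t'\|_q^q\le C\big(\operatorname{crit}(t)+\operatorname{crit}(t')\big)+n^{-q}.\tag{6.15}$$

**The criterion of a good candidate is small.** By (6.14),
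$$w_t(A)\le C\int_A|s-t|+C\min\Big\{\int_A|s-\hat v|,\ \Big(\eta\int_As\Big)^{1/2}+\eta\Big\}.$$
Define, with a supremum over all sets of positive measure,
$$\rho=\sup_A|A|^{1-q}\min\Big\{\int_A|s-\hat v|,\ \Big(\eta\int_As\Big)^{1/2}+\eta\Big\}^q.$$
Each family $\mathcal A(t,t')$ consists of $O(L^2)$ disjoint sets. Hölder's inequality therefore gives $\operatorname{crit}(t)\le C\|s-t\|_q^q+CL^2\rho$. Using (6.15) and the definition of $\tilde s$, we obtain for every $t\in\mathcal T$
$$\|\tilde s-s\|_q^q\le C\big(\|t-s\|_q^q+L^2\rho+n^{-q}\big).\tag{6.16}$$

Put $b=|A|^{1-1/\pi}$. Since $|\hat v|\le L$, the minimum in $\rho$ is at most $CL\min(b,\sqrt{\eta b})$. For $b\le\eta$, the resulting bound is $CL^q|A|^{1-q/\pi}$, which increases with $|A|$. For $b\ge\eta$, it is again a multiple of a power of $|A|$. Its maximum is therefore reached at $b=\eta$ or at $|A|=1$, and
$$\rho\le CL^q\big(\eta^{(\pi-q)/(\pi-1)}+\eta^{q/2}\big).$$
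Taking expectations in (6.16) completes the proof. □

### 6.6. Proof of Theorem 3.3 and of its Markov version

The candidate of Section 6.3 belongs to $\mathcal T$, so only the remainder has to be bounded. Terms of the form $L^C\eta^{q/2}$ are negligible, since $q/2>e_1$.

**Case $u>0$.** By Lemma 6.1(a), Theorem 3.2 applies with $\pi=1/u$. The exponent of the other remainder term is
$$\frac{1-qu}{1-u}\ge\frac{1-qu}{\Lambda}=e_2,$$
with strict inequality when $u<(\Omega-1)/\Gamma$. Both claims follow.

**Case $u=0$.** Here $\pi$ can be arbitrarily large, and $(\pi-q)/(\pi-1)\to1\ge1/\Omega=e_2$. Both claims follow again.

**Case $u<0$.** Now $s$ is bounded, and we use the pilot. Let $\varphi=\mathbb 1_K\operatorname{sign}(v-v')$ be one of the functions in $\operatorname{crit}_0$. The function $g$ averaged in $S_v(\varphi)$ satisfies $|g|\le L+1$ and $Pg^2\le CL^2|K|$. Since $|K|\ge\eta$, Lemma 6.2 shows that, with probability at least $1-Ce^{-cL^3}$, all these statistics satisfy
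$$\Big|S_v(\varphi)-\int\varphi(s-v)f\Big|\le\sqrt{\eta|K|}.$$
On this event, for $v,v'$ built on grids $j,j'$ and for any cell $K$ of either grid,
$$\operatorname{crit}_0(v)\le\sqrt{\eta/\delta_j}+\vartheta\|s-v\|_\infty,$$
$$\frac1{|K|}\int_K|v-v'|\le5\vartheta\big(\operatorname{crit}_0(v)+\operatorname{crit}_0(v')\big).$$

Take the projections $\Pi_j,\Pi_{j'}$ with degree $L$. They commute, so $(\mathrm{Id}-\Pi_j)(\mathrm{Id}-\Pi_{j'})$ annihilates both $v$ and $v'$. Thus
$$v-v'=(\Pi_j+\Pi_{j'}-\Pi_j\Pi_{j'})(v-v'),$$
and (6.2) gives
$$\|v-v'\|_\infty\le CL^{4d}\big(\operatorname{crit}_0(v)+\operatorname{crit}_0(v')\big).$$

Apply this to $\hat v$ and to the function $v^*$ of (6.10), for which $\sqrt{\eta/\delta_{j^*}}\le CL^{9/2}h_2$. Outside an event of probability at most $Cn^{1-2\varepsilon k}$, we obtain
$$\|\hat v-s\|_\infty\le h':=n^{2\varepsilon}h_2.$$
Choose $\varepsilon$ small enough that $h'\le1$. In the definition of $\rho$, use the first argument of the minimum when $|A|\le\eta/h'^2$, and the second otherwise. With (6.9), this gives
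$$\rho\le C\big(\eta\,h'^{\,q-2}+\eta^{q/2}\big)\le C\big(L^9n^{-e_2+2q\varepsilon}+\eta^{q/2}\big).$$
On the exceptional event, $\rho\le CL^q$, and its contribution is negligible for $k$ large. Since $\varepsilon$ is arbitrarily small, (6.16) gives both claims. □

## References

[AL11] N. Akakpo and C. Lacour. Inhomogeneous and anisotropic conditional density estimation from dependent data. *Electron. J. Stat.*, 5, 2011.

[BCL07] E. Brunel, F. Comte, and C. Lacour. Adaptive estimation of the conditional density in presence of censoring. *Sankhyā*, 69, 2007.

[BFR23] B. Bilodeau, D. J. Foster, and D. M. Roy. Minimax rates for conditional density estimation via empirical entropy. *Ann. Statist.*, 51, 2023.

[Bir14] L. Birgé. Model selection for density estimation with $\mathbb L_2$-loss. *Probab. Theory Related Fields*, 158, 2014.

[BLR16] K. Bertin, C. Lacour, and V. Rivoirard. Adaptive pointwise estimation of conditional density function. *Ann. Inst. H. Poincaré Probab. Statist.*, 52, 2016.

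[DeL93] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[DiB93] E. DiBenedetto. *Degenerate Parabolic Equations*. Springer, 1993.

[DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[Efr07] S. Efromovich. Conditional density estimation in a regression setting. *Ann. Statist.*, 35, 2007.

[GL14] A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, 159, 2014.

[Gol09] A. Goldenshluger. A universal procedure for aggregating estimators. *Ann. Statist.*, 37, 2009.

[KLP01] G. Kerkyacharian, O. Lepski, and D. Picard. Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields*, 121, 2001.

[Lac07] C. Lacour. Adaptive estimation of the transition density of a Markov chain. *Ann. Inst. H. Poincaré Probab. Statist.*, 43, 2007.

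[Lep90] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 1990.

[LNB22] M. Li, M. Neykov, and S. Balakrishnan. Minimax optimal conditional density estimation under total variation smoothness. *Electron. J. Stat.*, 16, 2022.

[LW17] O. Lepski and T. Willer. Lower bounds in the convolution structure density model. *Bernoulli*, 23, 2017.

[NY83] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Sar14] M. Sart. Estimation of the transition density of a Markov chain. *Ann. Inst. H. Poincaré Probab. Statist.*, 50, 2014.

[Sar17] M. Sart. Estimating the conditional density by histogram type estimators and model selection. *ESAIM Probab. Stat.*, 21, 2017.

[Sar21] M. Sart. Minimax bounds for Besov classes in density estimation. *Electron. J. Stat.*, 15, 2021.
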